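\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\Abs{\lVert}{\rVert}
\DeclarePairedDelimiter\ket{\lvert}{\rangle}
\DeclarePairedDelimiter\bra{\langle}{\rvert}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\newcommand{\Fa}{\mathrm{F}_\alpha}
\newcommand{\Swap}{\mathrm{Swap}}
\newcommand{\RC}{R^{\mathrm{C}}_n}
\newcommand{\RQ}{R^{\mathrm{Q}}_n}
\newcommand{\z}{\mathbf{z}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{Minimax Estimation of High-Order Functionals\\ by Averaging Swaps}
\author{Claude}
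\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, elementary proof of the theorem of Wang (2026) on estimating $\Fa(P)=\sum_i p_i^\alpha$ and $\Fa(\rho)=\tr(\rho^\alpha)$ from $n$ samples of a distribution $P$ or a quantum state $\rho$. The proof also gives more. For every real $\alpha\ge2$, every $n\ge 1$, and every alphabet size or dimension at least $2$, the minimax mean squared error is of order $\min\{1,\alpha/n\}$. Wang obtained this rate for $\alpha\lesssim n\lesssim\alpha^{3-o(1)}$ and conjectured it for larger $n$. Our upper bound needs one second-moment calculation, the convexity of $x^{\alpha-1}$, and the triangle inequality. It uses no polynomial approximation, quantum singular value transformation, samplizer, or representation theory. For distributions, the same argument shows that the ordinary plug-in estimator attains the optimal rate.
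\end{abstract}

\tableofcontents

\section{Introduction}

\paragraph{Classical functional estimation.}
The power sum $\Fa(P)=\sum_{i=1}^S p_i^\alpha$ of a distribution $P=(p_1,\dots,p_S)$ determines its R\'enyi and Tsallis entropies of order $\alpha$. We want to estimate it from $n$ independent samples, with an error bound that is independent of $S$ and sharp in $\alpha$. Jiao, Venkat, Han, and Weissman \cite{JVHW17} showed that for $\alpha\ge2$ the plug-in estimator has mean squared error (MSE) $O(\alpha^2/n)$.

\paragraph{Quantum functional estimation.}
The quantum problem is to estimate $\Fa(\rho)=\tr(\rho^\alpha)$ by measuring $\rho^{\otimes n}$, without knowing the eigenbasis of $\rho$. Dimension-independent estimators for non-integer $\alpha$ were given in \cite{LW25,CW25}. Wang \cite{Wan26} then proved that, for large $\alpha$ and $n\gtrsim\alpha$, both the classical and the quantum minimax MSE lie between $\Omega(\alpha/n)$ and $O(\alpha/n+n^{-2/3+o(1)})$. Even for distributions, that proof passes through several quantum algorithms. This leads to the following question.
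\begin{equation}
\textit{Does the rate $\alpha/n$ have an elementary proof, valid for all $n\ge\alpha$?}\tag{$*$}\label{eq:question}
\end{equation}

\paragraph{Our contributions.}
We show that it does. The upper and lower bounds each take about a page and rely on no earlier result about functional estimation. They also determine the sample complexity in both parameters.

\begin{theorem}[Sample complexity]\label{thm:sample}
For real $\alpha\ge2$ and $0<\varepsilon<1/4$, estimating $\Fa(P)$ or $\Fa(\rho)$ within additive error $\varepsilon$, with probability at least $2/3$, takes $\Theta(\alpha/\varepsilon^2)$ samples.
\end{theorem}

\subsection{Main results}

The symbols $\lesssim,\gtrsim,\asymp$ hide only universal constants. A classical estimator is a possibly randomized real function of the samples. A quantum estimator is a measurement of $\rho^{\otimes n}$ with real outcomes. The minimax risks are
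\[
\RC(\alpha,S)=\inf_{\hat E}\sup_{P}\E\bigl[(\hat E-\Fa(P))^2\bigr],\qquad
\RQ(\alpha,d)=\inf_{\hat E}\sup_{\rho}\E\bigl[(\hat E-\Fa(\rho))^2\bigr],
\]
where $P$ ranges over distributions on $S$ symbols and $\rho$ over states of dimension $d$.

\begin{theorem}[Minimax rate; constants in Theorem~\ref{thm:minimax}]\label{thm:main}
For real $\alpha\ge2$ and integers $n\ge1$ and $S,d\ge2$,
\[
\RC(\alpha,S)\asymp\RQ(\alpha,d)\asymp\min\{1,\alpha/n\}.
\]
\end{theorem}

This contains the main theorem of \cite{Wan26} and proves the conjecture in its first open question. The second open question asks for an estimator of $\Fa(P)$ that is efficient on a classical computer. Corollary~\ref{cor:plugin} shows that the plug-in estimator suffices.

\subsection{Techniques}

\subsubsection{Upper bounds}

Let $z_1,\dots,z_n$ be classical samples with empirical distribution $\hat P$. Written as an average over samples, the plug-in estimator is
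\begin{equation}\label{eq:plugin}
\Fa(\hat P)=\frac1n\sum_{a=1}^n\Bigl(\frac1n\sum_{b=1}^n\mathbf 1[z_a=z_b]\Bigr)^{\alpha-1}.
\end{equation}
Our quantum estimator is this formula with the equality test $\mathbf 1[z_a=z_b]$ replaced by the operator that swaps copies $a$ and $b$.

In both settings, the inner average approximates $p=p_{z_a}$ with mean squared error $O((1-p)/n)$. Raising to the power $\alpha-1$ multiplies the error by the slope of a chord. That slope is at most $\alpha-1$, and by convexity it is also at most $1/(1-p)$. We use each bound once to control its square. The factor $1-p$ cancels, and $O(\alpha/n)$ remains.

\paragraph{Comparison with prior approaches.}
Wang \cite{Wan26} approximates a fractional power by a polynomial, implements it by quantum singular value transformation, inserts it in a generalized SWAP test, and simulates the queries with a samplizer. Balancing the resulting errors produces the term $n^{-2/3+o(1)}$. Chen and Wang \cite{CW25} use weak Schur sampling and bounds on the rows of random Young diagrams. Our estimator has no parameters to tune, and its analysis evaluates only products of at most two swaps.

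\subsubsection{Lower bounds}

We use Le Cam's two-point method \cite{LeC73}. Along the path from $(1,0)$ to $(1-1/\alpha,1/\alpha)$, which has Hellinger length $O(\alpha^{-1/2})$, the functional drops by at least $1/2$. We cut the path into equal pieces and take the piece with the largest drop.

\paragraph{Comparison with prior approaches.}
The use of binary distributions at distance about $1/\alpha$ from a point mass comes from \cite{CWYZ25}, and is also the basis of the lower bound in \cite{Wan26}. Choosing the pair by pigeonhole replaces the four calculus lemmas in the latter proof.

\subsection{Related work}

The sum of the swaps between one register and all the others is a Jucys--Murphy element, up to relabeling \cite{Juc74,Mur81}. Its spectral distribution is central to Biane's work on symmetric groups \cite{Bia98}, and these elements were recently used in lower bounds for spectrum estimation \cite{FOW26}. The principle that a swap with a fresh copy acts on average like $\rho$ underlies density matrix exponentiation \cite{LMR14}.

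Comparing a symmetric observable with a sum of one-register terms in a state-weighted norm is familiar from quantum $U$-statistics \cite{GB10}; see \cite{CGW26} for a recent application to polynomial entropy estimators. Here we make such a comparison directly for a non-polynomial function of the averaged swap.

\subsection{Discussion}

The answer to Question~\eqref{eq:question} is the same for distributions and for states: the power function is steep only near $1$, where the sampling noise is small. We have not optimized the constants, and we leave two questions.
\begin{enumerate}
\item What is the sharp constant in front of $\alpha/n$ when $n\gg\alpha\gg1$?
\item When $n\asymp\alpha$, how large can the ratio of the quantum and classical minimax risks be?
\end{enumerate}

\section{Overview}

\begin{theorem}[Theorems~\ref{thm:upper} and~\ref{thm:lower} combined]\label{thm:minimax}
For real $\alpha\ge2$ and integers $n\ge1$ and $2\le S\le d$,
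\[
\min\Bigl\{\frac1{32},\frac{\alpha-1}{256\,n}\Bigr\}\le\RC(\alpha,S)\le\RQ(\alpha,d)\le\frac{9\alpha}{4n}.
\]
\end{theorem}

The middle inequality holds because a sample $i\sim P$, encoded as $\ket i$, is a copy of $\operatorname{diag}(P)$. Any quantum estimator therefore defines a randomized classical one. The constant estimate $1/2$ has MSE at most $1/4$, so Theorem~\ref{thm:main} follows from the case $S=d$.

For comparison, the explicit bounds in \cite[Theorem 2.1]{Wan26} are
\[
\min\Bigl\{\frac1{4e^3},\frac{\alpha-1}{16e^3n}\Bigr\}
\qquad\text{and}\qquad
\frac{32\alpha}{n}+\Theta\biggl(\Bigl(\frac{\log^4n}{n}\Bigr)^{\frac{2\lfloor\alpha\rfloor-2}{3\lfloor\alpha\rfloor-1}}\biggr),
\]
for $\alpha\ge4$ and $\alpha\ge2$ respectively. Since $e^3>16$, Theorem~\ref{thm:minimax} implies both, constants included.

\subsection{Sample complexity}

By Theorem~\ref{thm:minimax} and Markov's inequality, $\lceil 7\alpha/\varepsilon^2\rceil$ samples give error at most $\varepsilon$ with probability at least $2/3$. This is the upper bound in Theorem~\ref{thm:sample}. The lower bound is proved in Section~\ref{sec:sample-lower}.

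\subsection{Time efficiency}

The classical estimator only counts the observed symbols and sums at most $n$ powers. For the quantum observable of Section~\ref{sec:upper} we make no claim about circuit size, which plays no role in Theorem~\ref{thm:minimax}. Wang notes separately that the estimator of \cite{Wan26} has circuits of size $O(n\log d)$. Appendix~\ref{app:time} shows that, for $\alpha\ge6$, this size is compatible with the optimal rate at every $n$. Nothing else depends on that appendix.

\section{Preliminaries}

Write $\rho=\sum_{i=1}^d p_i\ket i\!\bra i$ in an orthonormal eigenbasis. This basis is used only in the analysis. Let $\z=(z_1,\dots,z_n)$ have independent entries with law $(p_1,\dots,p_d)$, and let $\ket\z=\ket{z_1}\otimes\dots\otimes\ket{z_n}$. Then $\rho^{\otimes n}=\E\ket\z\!\bra\z$. For a matrix $A$ on $(\mathbb C^d)^{\otimes n}$, define
\[
\Abs{A}_\rho^2\coloneqq\tr(A^\dagger A\,\rho^{\otimes n})=\E\Abs[\big]{A\ket\z}^2 .
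\]
Since $\Abs A_\rho$ is the Frobenius norm of $A\sqrt{\rho^{\otimes n}}$, it obeys the triangle inequality.

We identify a scalar $c$ with the matrix $cI$. Measuring a Hermitian matrix $\mathcal O$ on $\rho^{\otimes n}$ returns its eigenvalue $\lambda$ with probability $\tr(\Pi_\lambda\rho^{\otimes n})$, where $\Pi_\lambda$ is the spectral projection. Thus the outcome $\hat E$ satisfies
\begin{equation}\label{eq:mse}
\E\bigl[(\hat E-c)^2\bigr]=\Abs{\mathcal O-c}_\rho^2\qquad(c\in\mathbb R).
\end{equation}

\section{Upper Bounds}\label{sec:upper}

Let $\Swap_{ab}$ exchange registers $a$ and $b$ of $(\mathbb C^d)^{\otimes n}$, with $\Swap_{aa}=I$. Define
\[
f(y)=\max\{y,0\}^{\alpha-1},\qquad
Y_a=\frac1n\sum_{b=1}^n\Swap_{ab},\qquad
\mathcal O=\frac1n\sum_{a=1}^nf(Y_a).
\]
Each $Y_a$ is Hermitian with spectrum in $[-1,1]$. So $\mathcal O$ is Hermitian, and it does not depend on $\rho$.

\begin{theorem}[Estimator for $\Fa(\rho)$]\label{thm:upper}
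For $\alpha\ge2$, $n\ge1$ and every state $\rho$, the outcome $\hat E$ of measuring $\mathcal O$ on $\rho^{\otimes n}$ satisfies
\[
\E\bigl[(\hat E-\Fa(\rho))^2\bigr]\le\frac{9\alpha}{4n}.
\]
\end{theorem}

\subsection{The quantum estimator}

Let $\rho_a$ act as $\rho$ on register $a$ and as the identity on the others, so that $f(\rho_a)\ket\z=f(p_{z_a})\ket\z$.

\begin{proposition}\label{prop:key}
For every $a$, we have $\Abs{f(Y_a)-f(\rho_a)}_\rho^2\le2(\alpha-1)/n$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The matrix $D=\frac1n\sum_af(\rho_a)$ multiplies $\ket\z$ by $\frac1n\sum_ap_{z_a}^{\alpha-1}$. This is an average of $n$ independent variables in $[0,1]$, each with mean $\sum_ip_i^\alpha=\Fa(\rho)$. Hence $\Abs{D-\Fa(\rho)}_\rho^2\le1/(4n)$. By the triangle inequality and Proposition~\ref{prop:key},
\[
\Abs{\mathcal O-\Fa(\rho)}_\rho
\le\frac1n\sum_{a=1}^n\Abs{f(Y_a)-f(\rho_a)}_\rho+\Abs{D-\Fa(\rho)}_\rho
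\le\frac{\sqrt{2(\alpha-1)}+1/2}{\sqrt n}.
\]
By Cauchy--Schwarz, the square of the numerator is at most $(2+\frac14)\alpha$. Now apply \eqref{eq:mse}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
Condition on $z_a=i$. Write $\E_i$ for the conditional expectation and put $p=p_i$.

\emph{Step 1: The averaged swap is close to $p$.}
Let $\xi_b=\mathbf 1[z_b=i]$ and $v_b=(\Swap_{ab}-p)\ket\z$. The $\xi_b$ are independent, with $\xi_a=1$ and $\E_i\xi_b=p$ for $b\ne a$. We have
\[
\bra\z\Swap_{ab}\ket\z=\xi_b,\qquad
\bra\z\Swap_{ab}\Swap_{ac}\ket\z=\xi_b\xi_c\quad(b\ne c).
\]
Indeed, the product cyclically permutes the registers in $\{a,b,c\}$. It fixes $\ket\z$ if their labels agree, and otherwise sends it to an orthogonal basis vector. Consequently,
\[
\langle v_b,v_c\rangle=(\xi_b-p)(\xi_c-p)\quad(b\ne c),\qquad
\Abs{v_b}^2=1-2p\xi_b+p^2 .
\]
The first expression has mean zero, because at least one of $b,c$ differs from $a$. The second has mean at most $1-p^2$. Since $(Y_a-p)\ket\z=\frac1n\sum_bv_b$,
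\begin{equation}\label{eq:moment}
\E_i\Abs[\big]{(Y_a-p)\ket\z}^2\le\frac{1-p^2}{n}\le\frac{2(1-p)}{n}.
\end{equation}

\emph{Step 2: Apply $f$.}
On $[-1,1]$, the function $f$ is nondecreasing, convex and $(\alpha-1)$-Lipschitz. If $p<1$, convexity bounds the slope of its chord between $p$ and any other $y\in[-1,1]$ by the slope between $p$ and $1$, which is at most $1/(1-p)$. Therefore
\begin{equation}\label{eq:chord}
\abs{f(y)-f(p)}\le L\abs{y-p}\quad\text{for } y\in[-1,1],
\qquad L\coloneqq\min\Bigl\{\alpha-1,\frac1{1-p}\Bigr\},
\end{equation}
where $L=\alpha-1$ if $p=1$. In all cases $(1-p)L^2\le\alpha-1$. Expand $\ket\z$ in an orthonormal eigenbasis of $Y_a$ and apply \eqref{eq:chord} to each eigenvalue. Together with \eqref{eq:moment}, this gives
\[
\E_i\Abs[\big]{(f(Y_a)-f(p))\ket\z}^2
\le L^2\,\E_i\Abs[\big]{(Y_a-p)\ket\z}^2
\le\frac{2(\alpha-1)}{n}.
\]
Finally $f(p)\ket\z=f(\rho_a)\ket\z$, so averaging over $i$ proves the claim.
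\end{proof}

\subsection{The classical estimator}

The classical upper bound in Theorem~\ref{thm:minimax} is already proved. The scalar form of the argument shows that it needs no quantum ideas.

\begin{corollary}[Plug-in estimator]\label{cor:plugin}
For $\alpha\ge2$, $n\ge1$ and every $P$, the empirical distribution $\hat P$ satisfies $\E[(\Fa(\hat P)-\Fa(P))^2]\le5\alpha/(4n)$.
\end{corollary}

\begin{proof}
Given $z_a=i$, we have $\hat p_i-p=\frac1n\sum_b(\xi_b-p)$ in the notation above, so
\[
\E_i(\hat p_i-p)^2=\frac{(1-p)^2+(n-1)p(1-p)}{n^2}\le\frac{1-p}{n}.
\]
By \eqref{eq:chord}, $\E(f(\hat p_{z_a})-f(p_{z_a}))^2\le(\alpha-1)/n$. By \eqref{eq:plugin}, $\Fa(\hat P)=\frac1n\sum_af(\hat p_{z_a})$, while $\frac1n\sum_af(p_{z_a})$ has mean $\Fa(P)$ and variance at most $1/(4n)$. The triangle inequality in $L_2$ bounds the MSE by $(\sqrt{\alpha-1}+1/2)^2/n\le5\alpha/(4n)$.
\end{proof}

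\section{Lower Bounds}

\begin{theorem}[Minimax lower bound for $\Fa(P)$]\label{thm:lower}
For $\alpha\ge2$, $n\ge1$ and $S\ge2$,
\[
\RC(\alpha,S)\ge\min\Bigl\{\frac1{32},\frac{\alpha-1}{256\,n}\Bigr\}.
\]
\end{theorem}

\subsection{MSE lower bounds}

For distributions $P,Q$, let $B_n=\sum_\z\sqrt{P^n(\z)Q^n(\z)}=(\sum_i\sqrt{p_iq_i})^n$ be the Hellinger affinity of their $n$-fold products.

\begin{lemma}\label{lem:pair}
For $\alpha\ge2$ and each integer $N\ge1$, there are distributions $P,Q$ on two symbols with
\[
\Fa(P)-\Fa(Q)\ge\frac1{2N}
\qquad\text{and}\qquad
B_n^2\ge1-\frac{n}{(\alpha-1)N^2}\quad\text{for all }n.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\hat E$ have worst-case MSE $R<\infty$. Averaging over its internal randomness does not increase the MSE, so assume it is deterministic. Apply Lemma~\ref{lem:pair} with $N=\lceil\sqrt{2n/(\alpha-1)}\,\rceil$, which gives $B_n^2\ge1/2$. By the triangle inequality and Cauchy--Schwarz,
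\[
\frac{B_n}{2N}\le\sum_\z\sqrt{P^n(\z)Q^n(\z)}\,
\Bigl(\abs{\hat E(\z)-\Fa(P)}+\abs{\hat E(\z)-\Fa(Q)}\Bigr)\le2\sqrt R .
\]
Hence $R\ge1/(32N^2)$. The theorem follows because $N^2\le\max\{1,8n/(\alpha-1)\}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pair}]
Let $P_\theta=(\cos^2\theta,\sin^2\theta)$ and $\phi=\arcsin(\alpha^{-1/2})$, so that $\phi\le\tan\phi=(\alpha-1)^{-1/2}$. We have $\Fa(P_0)=1$. The larger entry of $P_\phi$ is $1-1/\alpha$, so by Bernoulli's inequality
\[
\Fa(P_\phi)\le\Bigl(1-\frac1\alpha\Bigr)^{\alpha-1}=\Bigl(1+\frac1{\alpha-1}\Bigr)^{-(\alpha-1)}\le\frac12 .
\]
Cut $[0,\phi]$ into $N$ equal intervals. Across one of them, $\Fa(P_\theta)$ drops by at least $1/(2N)$. Let $P,Q$ be the distributions at its endpoints. Then $B_1=\cos(\phi/N)$, and
\[
B_n^2=\bigl(1-\sin^2(\phi/N)\bigr)^n\ge1-\frac{n\phi^2}{N^2}\ge1-\frac{n}{(\alpha-1)N^2}.\qedhere
\]
\end{proof}

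\subsection{Sample complexity lower bounds}\label{sec:sample-lower}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:sample}]
It suffices to treat distributions. Apply Lemma~\ref{lem:pair} with $N=\lceil1/(4\varepsilon)\rceil-1$, so that $1/(8\varepsilon)\le N<1/(4\varepsilon)$. The two values of $\Fa$ differ by more than $2\varepsilon$. A successful estimator therefore forces the total variation distance between $P^n$ and $Q^n$ to be at least $1/3$. By Cauchy--Schwarz, that distance is at most $\sqrt{1-B_n^2}$. Hence $n\ge(\alpha-1)N^2/9\ge(\alpha-1)/(576\varepsilon^2)$.
\end{proof}

For fixed $\varepsilon\in[1/4,1/2)$ and large $\alpha$, the sample complexity is still linear in $\alpha$. Choose $c$ with $e^{-c/2}<1-2\varepsilon$, and compare $(1,0)$ with $(1-c/\alpha,c/\alpha)$ for $\alpha\ge2c$. Their power sums differ by more than $2\varepsilon$, and their $n$-fold products are within total variation distance $nc/\alpha$. For $\varepsilon\ge1/2$, no samples are needed.

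\appendix

\section{Circuits of Linear Size}\label{app:time}

This appendix is not part of the proof of the main theorem. We count arbitrary one- and two-qubit gates. The circuit is drawn at random, independently of $\rho$, and the classical cost of drawing it is not counted.

As in \cite{Wan26}, a cyclic shift supplies an integer power of $\rho$. For the remaining power we combine a Fourier expansion with partial swaps, as in \cite{LMR14,WZW23}. The randomization is in the spirit of \cite{GD24,WKHY25}.

\begin{proposition}
For $\alpha\ge6$ and $n\ge1$, there is an estimator of $\Fa(\rho)$ with MSE $O(\alpha/n)$ that always uses at most $n$ copies and $O(n\log d)$ gates.
\end{proposition}

\begin{proof}
Put $k=\lfloor\alpha\rfloor-5$ and $\beta=\alpha-k\in[5,6)$. Let $g(x)=\max\{x,0\}^\beta\chi(x)$, where $\chi$ is a fixed smooth function of compact support that equals $1$ on $[0,1]$. Then $g^{(4)}$ is Lipschitz. The total variation of $g^{(5)}$ is bounded uniformly in $\beta$, because $\mathbf 1[x>0]\,x^{\beta-5}$ is monotone. Integration by parts and Fourier inversion give
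\[
g(x)=\int_{\mathbb R}\hat g(t)e^{\ii tx}\,dt,\qquad\abs{\hat g(t)}\lesssim(1+\abs t)^{-6}.
\]
In particular, $Z\coloneqq\int\abs{\hat g}$ satisfies $1=g(1)\le Z\lesssim1$.

\emph{One round.}
Draw $t$ with density $\abs{\hat g}/Z$, and then draw $J$ from the Poisson law with mean $t^2$. Note that $\E J^2=\E(t^2+t^4)\lesssim1$. Put $w=\sqrt{1+t^{-2}}$ and let $C_k$ cyclically shift the first $k$ registers. The matrix
\[
W=\frac{\hat g(t)}{\abs{\hat g(t)}}\;C_k\prod_{b=k+1}^{k+J}\frac{I+\ii\,\Swap_{1b}/t}{w}
\]
is unitary. Apply it to $\rho^{\otimes(k+J)}$, controlled on a qubit in state $\ket+$, and measure that qubit in the basis $\ket\pm$. This Hadamard test \cite{EAO02} returns a sign $s$ with mean $\operatorname{Re}\tr(W\rho^{\otimes(k+J)})$. Record $X=Zw^Js$.

A round uses $O((k+J)\log d)$ gates. Indeed, $C_k$ is a product of $k-1$ swaps. Each factor indexed by $b$ is implemented by computing the eigenvalue of the swap into an ancilla, applying a phase, and uncomputing.

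The product of $C_k$ with any $r$ of the swaps in $W$ is a $(k+r)$-cycle, whose expectation is $\tr(\rho^{k+r})$. Expanding the product and using $\E[u^J\mid t]=e^{t^2(u-1)}$, we get $\E X^2=eZ^2$ and
\[
\E X=\operatorname{Re}\int\hat g(t)\,\E\bigl[\tr\bigl(\rho^k(I+\ii\rho/t)^J\bigr)\bigm|t\bigr]\,dt
=\operatorname{Re}\int\hat g(t)\tr(\rho^ke^{\ii t\rho})\,dt=\tr(\rho^\alpha).
\]

\emph{Averaging.}
Let $m=\lfloor n/(k+\E J+1)\rfloor$. If $m=0$, output $0$; the MSE is at most $1\lesssim\alpha/n$. Otherwise, draw the parameters of $m$ independent rounds in advance. If they need more than $n$ copies, output $0$. On that event the sum of the $J$'s exceeds its mean by more than $m$, which has probability at most $\Var(J)/m$ by Chebyshev's inequality. If they need at most $n$ copies, run them and output the average of the $X$'s. The MSE is at most $(eZ^2+\Var(J))/m\lesssim\alpha/n$.
\end{proof}

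\end{document}
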